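# Gaussian approximation and rates of convergence for Fréchet means in the space of phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give quantitative central limit theorems for Fréchet means in the space $\boldsymbol T_N$ of phylogenetic trees with $N$ leaves. Suppose that a probability measure is supported within distance $R$ of its Fréchet mean, which may lie in any stratum. We couple the Fréchet mean of a sample of size $n$ with the minimiser of a Gaussian field so that, with probability at least $1-1/n$, the two are within $CR(N\log N\log n)^7/n$ of each other, where $C$ is an absolute constant. A Wasserstein version holds for every measure of finite variance, and the powers of $n$ obtained for bounded support and for finite $p$th moments are optimal. We deduce the rate $(\log n)^7/\sqrt n$, in the Prokhorov metric, for convergence to the limiting distribution. This last result assumes bounded support, bounded densities, and a Fréchet mean that lies either in a stratum of co-dimension at most one or in the interior of the support. Without the condition on the mean, convergence can be arbitrarily slow even in $\boldsymbol T_4$.

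## 1 Introduction

A collection of phylogenetic trees on the same $N$ species can be summarised by its Fréchet mean in the tree space $\boldsymbol T_N$ of Billera, Holmes and Vogtmann [5]. Inference based on that summary requires an approximation to its sampling distribution. Barden, Le and Owen [3] obtained limiting distributions in $\boldsymbol T_4$ and showed that their form depends on the stratum containing the population mean. This dependence makes it important to know how large the sample must be. For instance, a population mean very close to a singular stratum can have a Gaussian limit, although for a long time its sample means behave as if it lay on that stratum.

This paper gives an approximation whose accuracy does not depend on the position of the mean. Let $\mu$ be a probability measure on $\boldsymbol T_N$ with finite variance and Fréchet mean $\hat\xi$. Let $\hat\xi_n$ be the Fréchet mean of $n$ *iid* observations from $\mu$. We replace the sample Fréchet function, normalised to vanish at $\hat\xi$, by the Gaussian field with the same mean and covariance, and call a minimiser $\tilde\xi_n$ of that field a *Gaussian Fréchet mean*. In Euclidean space this construction gives the usual normal approximation.

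Our main result (Theorem 4.1) states that, if $\mu$ is supported within distance $R$ of $\hat\xi$, then there is a coupling for which

$$
\mathbb P\left(d(\hat\xi_n,\tilde\xi_n)>\frac{CR\,(N\log N\log n)^7}{n}\right)\leqslant\frac1n ,\qquad n\geqslant2, \tag{1.1}
$$

with $C$ an absolute constant. On the scale of the central limit theorem, the error is $n^{-1/2}$ up to logarithms. We assume no density, no differentiability and no non-degeneracy, and the bound is polynomial in $N$ although there are $(2N-3)!!$ binary topologies. For every $\mu$ of finite variance, the same theorem shows that the Wasserstein distance between the laws of $\hat\xi_n$ and $\tilde\xi_n$ is $o(n^{-1/2})$. With a finite $p$th moment, $p>2$, it is of order $n^{-1+1/p}$ up to logarithms. Neither this power of $n$ nor that in (1.1) can be improved (Proposition 4.2). We make no such claim for the exponent 7.

We then turn to the limiting distribution itself. Suppose that $\mu$ has bounded support and a bounded density on each stratum. We obtain the Prokhorov rate $(\log n)^7/\sqrt n$ if $\hat\xi$ lies in a stratum of co-dimension at most one. We obtain it in every co-dimension, including the partly sticky cases, if the support of $\mu$ contains a neighbourhood of $\hat\xi$ (Theorem 5.3). Without this condition there is no rate at all at the cone point of $\boldsymbol T_4$ (Proposition 5.4). Thus the approximating law in (1.1) must be allowed to depend on $n$.

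We now review the relevant earlier work. The results of [3] were extended to strata of co-dimension at most one in $\boldsymbol T_N$ in [4] and, under conditions on the measure, to all strata of orthant spaces in [2]. Open books and planar cones were treated in [13] and [14]. Mattingly, Miller and Tran [18] proved a central limit theorem on smoothly stratified spaces for measures that are localised, immured and amenable. They describe the limit variationally, using a Gaussian field on the tangent cone, and we use that field in Section 5. These theorems are asymptotic. Quantitative results include sharp bounds for the mean squared error [7], estimates for finite sample stickiness [23], and the asymptotics of the sticking time on open books [16]. We know of no previous rate for the distribution of the sample Fréchet mean in a general stratum of tree space.

In Euclidean space, bounds of the type (1.1) are due to Zaitsev [24]. Quantitative normal approximations for Euclidean $M$-estimators, under regularity conditions, are given in [1] and [21]. The idea of approximating an $M$-estimator by the optimiser of a Gaussian process is that of Imaizumi and Otsu [15].

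Our proof uses Lindeberg's method with Gibbs smoothing (cf. [10] & [11]), and exploits the smoothing provided by the Gaussian summands already inserted (cf. [6]). The additional ingredient is geometric. Near a minimiser, convexity forces the increments of the random function to lie very close to a space of random variables whose dimension is logarithmic in $n$. We construct a Gibbs measure that selects this space together with the minimiser, and we integrate by parts along it.

The paper is organised as follows. Section 2 defines Gaussian Fréchet means. Section 3 proves a coupling for minimisers of sums of convex functions, and Section 4 applies it to Fréchet means. These three sections hold in any complete $CAT(0)$ space with the doubling property. Section 5 studies the limiting distributions in $\boldsymbol T_N$. The Appendix records the facts about tree space that we use.

## 2 Gaussian Fréchet means

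Let $(\boldsymbol M,d)$ be a complete $CAT(0)$ space in which every closed ball can be covered by at most $e^\kappa$ closed balls of half its radius, where $\kappa\geqslant1$. Closed balls are then compact. For $\boldsymbol T_N$ we may take $\kappa=N\log(18N)$, as shown in the Appendix. Until Section 5, $C$ denotes an absolute constant that may change from line to line.

If $z$ is the midpoint of $x$ and $x'$, write

$$\Delta f(x,x')=\tfrac12f(x)+\tfrac12f(x')-f(z).$$

We call a continuous function $f$ *strongly convex* if $\Delta f(x,x')\geqslant d(x,x')^2/8$ for all $x,x'$. The following facts can be found in [22, §§1–2].

- Each function $\frac12d(\cdot,y)^2$ is strongly convex.
- A strongly convex $f$ has a unique minimiser $x_f$, and $f(x)\geqslant f(x_f)+\frac12d(x,x_f)^2$.
- By Reshetnyak's quadruple inequality, $\frac12d(\cdot,y)^2-\frac12d(\cdot,y')^2$ is $d(y,y')$-Lipschitz.

Adding two of the growth inequalities shows that, for strongly convex $f$ and $g$,

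$$
d(x_f,x_g)\leqslant \operatorname{Lip}(f-g). \tag{2.1}
$$

Let $\xi,\xi_1,\xi_2,\dots$ be *iid* with law $\mu$, Fréchet mean $\hat\xi$ and finite variance $\sigma^2=\mathbb E\,d(\xi,\hat\xi)^2$. Put

$$
c_y(x)=\tfrac12d(x,y)^2-\tfrac12d(\hat\xi,y)^2,\qquad F=\mathbb E\,c_\xi,\qquad F_n=\frac1n\sum_{l=1}^nc_{\xi_l}.
$$

The sample Fréchet mean $\hat\xi_n$ is the minimiser of $F_n$. Let $G$ be the centred Gaussian field with covariance $\operatorname{cov}(c_\xi(x),c_\xi(x'))$. Since $c_y-c_{\hat\xi}$ is $d(y,\hat\xi)$-Lipschitz, $G(x)-G(x')$ has standard deviation at most $\sigma\,d(x,x')$.

**Lemma 2.1.** *Let $W$ be a centred Gaussian field on $\boldsymbol M$, or on a ball in $\boldsymbol M$, whose increments have standard deviations at most $s\,d(x,x')$. Then $W$ has a continuous version, and each of the following holds with probability at least $1-e^{-t}$.*

*(a) For given $x_0$ and $\lambda,t>0$,*
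$$\sup_x\{W(x_0)-W(x)-\lambda\, d(x,x_0)^2\}\leqslant C(\kappa+t)s^2/\lambda .$$

*(b) For a given ball of radius $\rho\geqslant2\varepsilon$ and $t\geqslant\kappa\log(\rho/\varepsilon)$, all $x,x'$ in the ball satisfy*
$$|W(x)-W(x')|\leqslant Cs\sqrt t\,\{d(x,x')+\varepsilon\}.$$

*Proof.* A ball of radius $\rho$ is covered by $\exp(\kappa\lceil\log_2(\rho/\varepsilon)\rceil)$ balls of radius $\varepsilon$. Dudley's entropy bound and Gaussian concentration (cf. [17]) give continuity and show that, with probability at least $1-e^{-t}$,

$$
\sup_{d(x,x_0)\leqslant\rho}|W(x)-W(x_0)|\leqslant Cs\rho\sqrt{\kappa+t}. \tag{2.2}
$$

For (a), apply (2.2) for each $j\geqslant1$, with radius $2^js\sqrt{\kappa+t}/\lambda$ and with $t+j$ in place of $t$. The assertion follows because $C2^j\sqrt{1+j}-4^{j-1}$ is bounded above.

For (b), take an $\varepsilon$-net with at most $e^{Ct}$ points. Apply the Gaussian tail bound to each pair of net points and (2.2) to the $\varepsilon$-ball around each net point, and take a union bound. □

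Since $F\geqslant\frac12d(\cdot,\hat\xi)^2$ and $G(\hat\xi)=0$, part (a) shows that $F+G/\sqrt n$ a.s. has a non-empty compact set of minimisers. A *Gaussian Fréchet mean* $\tilde\xi_n$ is any measurable choice from this set. All our results hold for every such choice. Part (a) also gives

$$
\mathbb P\left(d(\tilde\xi_n,\hat\xi)^2>C(\kappa+t)\sigma^2/n\right)\leqslant e^{-t},\qquad t>0. \tag{2.3}
$$

## 3 Minimisers of sums of convex functions

In this section we work on the scale at which the error in (1.1) is a power of a logarithm. Let $n\geqslant2$ and let $B$ be a closed ball of radius $n$ in $\boldsymbol M$. Let $c,c_1,\dots,c_n$ be *iid* random functions on $B$ that are convex and 2-Lipschitz and vanish at its centre. Assume that $n\,\mathbb Ec$ is strongly convex.

Let $g$ be the continuous Gaussian field with the mean and covariance of $\sum_lc_l$. Let $\hat x$ and $\tilde x$ be measurable minimisers over $B$ of $\sum_lc_l$ and of $g$ respectively.

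Fix $D\geqslant C_0\kappa\log n$, where $C_0$ is a sufficiently large absolute constant. In particular, $D$ exceeds any absolute constant that we need, $n\leqslant e^D$, and $B$ has a $(1/n)$-net $\mathcal N$ with at most $e^D$ points. Let $K$ be the power of two in $[2D,4D)$, and put

$$
H=D^{12},\qquad r=8D^6,\qquad\beta=100D^{-10},\qquad\eta=\frac{10D^9}{\sqrt n},\qquad\delta=2K\eta\log_2K .
$$

On $\mathcal N$ we can write

$$c(x)-\mathbb Ec(x)=\langle a(x),\zeta\rangle,$$

where $a:\mathcal N\to\mathbb R^q$ is deterministic, $q\leqslant e^D$, and $\zeta$ has mean zero and identity covariance. Note that $|a(x)-a(x')|\leqslant2d(x,x')$. Replacing $\zeta$ by a standard Gaussian vector gives a *Gaussian copy* of $c$. A *hybrid* is a sum of $n$ independent functions on $\mathcal N$, each of which is a copy of $c$, a Gaussian copy of $c$, or $\mathbb Ec$.

For $x,x'\in\mathcal N$, fix $x\circ x'\in\mathcal N$ within $1/n$ of their midpoint. Define $\Delta_\circ$ in the same way as $\Delta$, using this point in place of the midpoint. The random variable $Y=\Delta_\circ c(x,x')+2/n$ satisfies

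$$0\leqslant\Delta c(x,x')\leqslant Y\leqslant d(x,x')+2.$$

Hence $m(x,x')=n\,\mathbb EY$ satisfies

$$
m(x,x')\geqslant d(x,x')^2/8,\qquad n|\Delta_\circ a(x,x')|^2\leqslant n\,\mathbb EY^2\leqslant\{d(x,x')+2\}\,m(x,x'). \tag{3.1}
$$

Call $f:\mathcal N\to\mathbb R$ *regular* if $\Delta_\circ f(x,x')\geqslant\frac12m(x,x')-D^5$ for all $x,x'\in\mathcal N$.

**Lemma 3.1.** *Any hybrid is regular with probability at least $1-e^{-D^2}$.*

*Proof.* Fix $x,x'$. Since $Y\geqslant0$, we have $\mathbb Ee^{-\lambda(Y-\mathbb EY)}\leqslant e^{\lambda^2\mathbb EY^2/2}$ for $\lambda\geqslant0$. The same bound holds for the Gaussian and constant versions of $Y$. By (3.1), a hybrid $f$ therefore satisfies

$$
\Delta_\circ f+2\geqslant m-\{2(\sqrt{8m}+2)mt\}^{1/2}\geqslant m/2-Ct^2
$$

with probability at least $1-e^{-t}$, for $t\geqslant1$. The second step is Young's inequality. Take $t=2D^2$ and sum over at most $e^{2D}$ pairs. □

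For regular $f$, let $S(\ell)=\{x\in\mathcal N\mid f(x)\leqslant\min f+\ell\}$. If $\ell\geqslant H$ and $x,x'\in S(\ell)$, then $\Delta_\circ f\leqslant\ell$, so that $m\leqslant4\ell$. With (3.1) this gives

$$
\operatorname{diam}S(\ell)\leqslant\sqrt{32\ell},\qquad\operatorname{diam}S(2H)\leqslant r,\qquad|\Delta_\circ a|\leqslant\eta\ \text{ on }S(2H)\times S(2H). \tag{3.2}
$$

Regularity also gives $f(x\circ x')\leqslant\frac12f(x)+\frac12f(x')+D^5$.

We now use (3.2) to place the image of a sublevel set under $a$ close to an affine space of small dimension. Let $\Omega=\mathcal N^K$. Call the entry $x_j$ of $\omega=(x_1,\dots,x_K)$ *new* if $j=1$, or if $a(x_j)$ is at distance greater than $\delta$ from the affine hull of $a(x_1),\dots,a(x_{j-1})$. Let $I(\omega)$ be the number of new entries, and put

$$
J_f(\omega)=\sum_{j=1}^Kf(x_j)-H\,I(\omega),\qquad A(\omega)=\sum_{j=1}^Ka(x_j).
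$$

The *gap* of $\omega$ is $J_f(\omega)-\min J_f$, and $\Omega_f$ denotes the set of tuples with gap at most $H/10$. Let $L_\omega$ be the affine hull of $a(x_1),\dots,a(x_K)$, and let $P_\omega$ be the orthogonal projection onto the linear space parallel to it. Note that $I$, $A$ and $P_\omega$ do not depend on $f$.

**Lemma 3.2.** *Let $f$ be regular.*

*(a) Every entry of a tuple with gap $\gamma$ lies in $S(H+\gamma)$.*

*(b) If $\omega,\omega'\in\Omega_f$, then $|(\mathrm{Id}-P_\omega)(A(\omega')-A(\omega))|\leqslant4K\delta$.*

*Proof.* Let $x_*$ minimise $f$. If we delete an entry of a tuple and append another at the end, then every other entry that was new remains new.

(a) Delete $x_j$ and append $x_*$. This changes $J_f$ by at most $H+f(x_*)-f(x_j)$, and the change is at least $-\gamma$.

(b) We first show that a tuple with entries in $S(3H/2)$ cannot have all its entries new. Suppose that it does. For each $U\subseteq\{2,\dots,K\}$, replace the entries with indices outside $U$ by $x_1$, and let $\bar a_U$ be the average of $a$ over the resulting tuple. If $U\ne U'$, consider the largest index in their symmetric difference. That entry is new, so $|\bar a_U-\bar a_{U'}|>\delta/K$.

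Now combine the entries of the modified tuple in pairs by $\circ$, in $\log_2K$ rounds, to obtain a single point $z_U\in\mathcal N$. Every point used lies in $S(3H/2+D^5\log_2K)\subseteq S(2H)$. So (3.2) gives

$$|a(z_U)-\bar a_U|\leqslant\eta\log_2K=\delta/(2K).$$

The $2^{K-1}$ points $z_U$ are therefore distinct. This is impossible, since $2^{K-1}>e^D$.

Let $\omega\in\Omega_f$. By (a) and what we have just shown, $\omega$ has an entry that is not new. Suppose that $y\in S(4H/5)$ and that $a(y)$ is further than $\delta$ from $L_\omega$. Deleting that entry and appending $y$ would increase $I$, and so decrease $J_f$ by at least $H/5$. This exceeds the gap of $\omega$. Hence $a(S(4H/5))$ lies within $\delta$ of $L_\omega$.

Finally, if $y\in S(11H/10)$, then $y\circ x_*\in S(4H/5)$ and

$$a(y)=2a(y\circ x_*)-a(x_*)+2\Delta_\circ a(y,x_*).$$

Thus $a(y)$ lies within $3\delta+2\eta\leqslant4\delta$ of $L_\omega$. By (a), this applies to every entry of $\omega'$, and (b) follows on summing. □

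Let $\pi_f$ be the probability measure on $\Omega$ proportional to $e^{-\beta J_f}$. We need its stability under the addition of one summand.

**Lemma 3.3.** *Let $f$ be regular and let $u$ be $4D$-Lipschitz on $\mathcal N$. Write $U(\omega)=\sum_ju(x_j)$. Then $\pi_{f+u}(\Omega\setminus\Omega_f)\leqslant e^{-D^2}$ and, for $\omega,\omega'\in\Omega_f$,*

$$
\beta|U(\omega)-U(\omega')|\leqslant CD^{-2},\qquad\tfrac12\pi_f(\omega)\leqslant\pi_{f+u}(\omega)\leqslant2\pi_f(\omega).
$$

*Proof.* Let $\omega^*$ minimise $J_f$, and let $\omega$ have gap $\gamma$. By Lemma 3.2(a) and (3.2),

$$|U(\omega)-U(\omega^*)|\leqslant100D^2\sqrt{H+\gamma}.$$

If $\gamma>H/10$, the right hand side is at most $\gamma/2$, so that $\pi_{f+u}(\omega)\leqslant e^{-\beta H/20}=e^{-5D^2}$. As $|\Omega|\leqslant e^{4D^2}$, the first assertion follows.

If $\gamma\leqslant H/10$, the right hand side is at most $CD^8$, which gives the second assertion. The third follows from the first two, the first being applied also with $u=0$. □

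Fix a non-empty closed set $\Lambda\subseteq B$. Let $\psi(t)=1/(1+e^{-t})$ and, for $s\in\mathbb R$, put

$$
h_s(\omega)=\psi\big(s-d(x_1,\Lambda)/r\big),\qquad\Phi_s(f)=\sum_\omega\pi_f(\omega)h_s(\omega).
$$

A dot denotes differentiation in $s$. Since $|\psi''|\leqslant\psi'$, we have

$$
h_{s+\theta}-h_s\geqslant\tfrac12\theta\,\dot h_s,\qquad0\leqslant\theta\leqslant1. \tag{3.3}
$$

For regular $f$ and $\omega,\omega'\in\Omega_f$, the first entries are at most $r$ apart. Hence

$$
h_s(\omega)\leqslant h_{s+1}(\omega'),\qquad|h_s(\omega)-h_s(\omega')|\leqslant e\,\dot h_s(\omega). \tag{3.4}
$$

Let $g_1,\dots,g_n$ be independent Gaussian copies of $c$, independent of the $c_l$, and let $f_k=\sum_{l\leqslant k}g_l+\sum_{l>k}c_l$. The next lemma shows that one replacement can be paid for by a small increase in $s$.

**Lemma 3.4.** *There are numbers $0\leqslant\theta_k\leqslant C\{1/k+(\log D)^2/n\}$ such that, for all $s$ and $1\leqslant k\leqslant n$,*

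$$
\mathbb E\,\Phi_s(f_{k-1})\leqslant\mathbb E\,\Phi_{s+\theta_k}(f_k)+e^{-3D}. \tag{3.5}
$$

*Proof.* Let $f$ be the hybrid $\sum_{l<k}g_l+\mathbb Ec+\sum_{l>k}c_l$. Then $f_{k-1}=f+u_0$ and $f_k=f+u_1$, where $u_0$ and $u_1$ are centred, have the same covariance, and are independent of $f$. The function $u_0$ is 4-Lipschitz. By a union bound, $u_1$ is $4D$-Lipschitz with probability at least $1-e^{-D^2}$.

Lemmas 3.1 and 3.3 and the first inequality in (3.4) show that (3.5) always holds with $\theta_k=1$. So we may assume that $j=k-1\geqslant1$.

Let $u=\langle a,\zeta\rangle$ stand for either $u_0$ or $u_1$, and put $\varphi(t)=\Phi_s(f+tu)$. We shall prove that

$$
|\mathbb E\,\varphi'''(t)|\leqslant\epsilon_k\,\mathbb E\,\dot\Phi_s(f)+e^{-4D},\qquad 0\leqslant t\leqslant1, \tag{3.6}
$$

where $\epsilon_k=C\{1/j+(\log D)^2/n\}$.

Write $\pi=\pi_{f+tu}$. For $v\in\mathbb R^q$, let $\partial_v$ denote the derivative obtained by adding multiples of $\langle a,v\rangle$ to $f+tu$. For a pair of tuples $\omega,\omega'$, put

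$$
p=\pi(\omega)\pi(\omega'),\qquad w=\beta\{h_s(\omega)-h_s(\omega')\}\langle A(\omega)-A(\omega'),\zeta\rangle .
$$

Then $\varphi'=-\frac12\sum_{\omega,\omega'}wp$, and so $\varphi'''=-\frac12\sum_{\omega,\omega'}w\,\partial_\zeta^2p$.

Fix $\omega,\omega'$. Split $\zeta=v+v'$ with $v=P_\omega\zeta$, and define $X(\omega'')=\beta\langle A(\omega'')-A(\omega),v'\rangle$. As $X(\omega)=0$, direct differentiation gives

$$
\partial_{v'}p=-p\{X(\omega')-2\pi(X)\},\qquad\partial_{v'}^2p=p\big[\{X(\omega')-2\pi(X)\}^2-2\operatorname{var}_\pi X\big].
$$

The centred Gaussian part of $f$ is $\sqrt j\,\langle a,\Gamma\rangle$, where $\Gamma$ is a standard Gaussian vector. None of $v$, $v'$ and $w$ depends on $\Gamma$. Integrating by parts in $\Gamma$ along $v$, with the other variables fixed, we get

$$
\mathbb E_\Gamma\,\partial_\zeta^2p=\mathbb E_\Gamma\left[\frac{\langle\Gamma,v\rangle^2-|v|^2}{j}\,p+\frac{2\langle\Gamma,v\rangle}{\sqrt j}\,\partial_{v'}p+\partial_{v'}^2p\right].
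$$

Consequently,

$$
|\mathbb E\,\varphi'''(t)|\leqslant C\,\mathbb E\sum_{\omega,\omega',\omega''}\pi(\omega)\pi(\omega')\pi(\omega'')\,|w|\,Q, \tag{3.7}
$$

where

$$
Q=\frac{\langle P_\omega\Gamma,\zeta\rangle^2+|P_\omega\zeta|^2}{j}+X(\omega')^2+X(\omega'')^2
$$

is a non-negative quadratic form in $\zeta$.

Let $\mathcal G_1$ be the event that $f$ is regular and $\max_\omega|P_\omega\Gamma|\leqslant5D$. Let $\mathcal G_2$ be the event that $u$ is $4D$-Lipschitz. Each $P_\omega$ has rank less than $4D$, so Gaussian concentration, a union bound over $\Omega$ and Lemma 3.1 give $\mathbb P(\mathcal G_1^c)\leqslant2e^{-D^2}$.

First consider the part of (3.7) on $\mathcal G_1\cap\mathcal G_2$ in which all three tuples lie in $\Omega_f$. By Lemma 3.3 and (3.4), there we have $\pi\leqslant2\pi_f$ and $|w|\leqslant CD^{-2}\dot h_s(\omega)$. After using these bounds we drop the restriction to $\mathcal G_2$. The vector $\zeta$ then appears only in $Q$. It is independent of $(f,\Gamma)$ and has identity covariance, so averaging over it replaces $Q$ by its trace. By Lemma 3.2(b), that trace is at most

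$$
\frac{25D^2+4D}{j}+2(4\beta K\delta)^2\leqslant CD^2\left\{\frac1j+\frac{(\log D)^2}{n}\right\}.
$$

This part of (3.7) is therefore at most $\epsilon_k\,\mathbb E\,\dot\Phi_s(f)$.

For the rest of (3.7), note that we always have

$$|w|\,Q\leqslant e^{CD}\operatorname{Lip}(u)\,|\zeta|^2\,(1+|\Gamma|^2).$$

The factor $\operatorname{Lip}(u)|\zeta|^2$ has expectation at most $e^{CD}$ and is independent of $(f,\Gamma)$. There are three contributions.

- That of $\mathcal G_1^c$ is at most $e^{CD-D^2/2}$, by this independence and the Cauchy–Schwarz inequality applied to $1+|\Gamma|^2$.
- The event $\mathcal G_2^c$ can occur only when $\zeta$ is Gaussian. In that case the Cauchy–Schwarz inequality gives the same bound.
- On $\mathcal G_1\cap\mathcal G_2$, the triples not contained in $\Omega_f$ have total weight at most $3e^{-D^2}$, by Lemma 3.3. They contribute at most $e^{CD-D^2}$.

This proves (3.6).

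The expectations of $\varphi(0)$, $\varphi'(0)$ and $\varphi''(0)$ are the same for $u_0$ and $u_1$. Taylor's formula and (3.6) therefore give

$$
\mathbb E\,\Phi_s(f_{k-1})\leqslant\mathbb E\,\Phi_s(f_k)+\epsilon_k\,\mathbb E\,\dot\Phi_s(f)+e^{-4D}.
$$

By Lemma 3.3, $\mathbb E\,\dot\Phi_s(f)\leqslant2\,\mathbb E\,\dot\Phi_s(f_k)+3e^{-D^2}$. If $4\epsilon_k\leqslant1$, then (3.3) gives (3.5) with $\theta_k=4\epsilon_k$. Otherwise we take $\theta_k=1$. □

Adding up these replacements leads to the required coupling.

**Proposition 3.5.** *Under the assumptions of this section:*

*(a) $\hat x$ and $\tilde x$ can be coupled so that $\mathbb P(d(\hat x,\tilde x)>CD^7)\leqslant e^{-D}$;*

*(b) with probability at least $1-e^{-D}$, we have $d(x,\tilde x)^2\leqslant C\{g(x)-g(\tilde x)+D^{12}\}$ for all $x\in B$.*

*Proof.* We may regard $f_n$ as the restriction of $g$ to $\mathcal N$. Moving a distance at most $1/n$ changes $\sum_lc_l$ by at most 2. By Lemma 2.1(b), with probability at least $1-e^{-D^2}$, every such move changes $g$ by at most $CD\leqslant H$.

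Suppose that this event occurs and that $f_n$ is regular. The net points nearest to $x$ and $\tilde x$ then both lie in $S(H+g(x)-g(\tilde x))$, and (3.2) gives (b). Moreover, the first entry of each tuple in $\Omega_{f_n}$ lies within $2r$ of $\tilde x$. In the same way, when $f_0$ is regular, the first entry of each tuple in $\Omega_{f_0}$ lies within $2r$ of $\hat x$.

Take $s=2D+2$ and $s'=s+\sum_k\theta_k$, so that $s'\leqslant CD$. The preceding observations and Lemma 3.3 give

$$
\mathbb P(\hat x\in\Lambda)\leqslant\mathbb E\,\Phi_s(f_0)+2e^{-2D},
$$

$$
\mathbb E\,\Phi_{s'}(f_n)\leqslant\mathbb P\big(d(\tilde x,\Lambda)\leqslant(s'+2D+2)r\big)+2e^{-2D}.
$$

By Lemma 3.4, $\mathbb E\,\Phi_s(f_0)\leqslant\mathbb E\,\Phi_{s'}(f_n)+ne^{-3D}$. Thus, for every closed $\Lambda$,

$$\mathbb P(\hat x\in\Lambda)\leqslant\mathbb P(d(\tilde x,\Lambda)\leqslant CD^7)+e^{-D}.$$

Strassen's theorem [12, §11.6] converts this family of inequalities into the coupling in (a). □

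## 4 Fréchet means in an arbitrary stratum

We return to the notation of Section 2. Let $Q_\mu$ be the non-increasing function on $(0,1)$ whose distribution under Lebesgue measure is that of $d(\xi,\hat\xi)$, and put

$$
\sigma(\alpha)^2=\int_0^\alpha Q_\mu(t)^2\,dt,\qquad0<\alpha\leqslant1 .
$$

This is the part of the variance due to the most distant fraction $\alpha$ of the population. In particular, $\sigma(1)=\sigma$ and $\sigma(\alpha)\to0$ as $\alpha\to0$. For random points $X,X'$, let $W_2(X,X')$ be the infimum of $\{\mathbb E\,d(X,X')^2\}^{1/2}$ over all couplings.

**Theorem 4.1.** *Let $\boldsymbol M$ be as in Section 2; for instance, let $\boldsymbol M=\boldsymbol T_N$ and $\kappa=N\log(18N)$. Let $\mu$ be a probability measure on $\boldsymbol M$ with finite variance, and let $n\geqslant2$. There is an absolute constant $C$ for which the following hold.*

*(a) If $d(\xi,\hat\xi)\leqslant R$ a.s. then, for each $t\geqslant\kappa\log n$, there is a coupling with*
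$$
\mathbb P\big(d(\hat\xi_n,\tilde\xi_n)>CRt^7/n\big)\leqslant e^{-t}.
$$

*(b) In general, with $\alpha_n=\min\{1,(\kappa\log n)^{14}/n\}$,*
$$
\sqrt n\,W_2(\hat\xi_n,\tilde\xi_n)\leqslant C\sqrt\kappa\,\sigma(\alpha_n).
$$
*In particular, the left hand side tends to zero. If $\rho_p=\{\mathbb E\,d(\xi,\hat\xi)^p\}^{1/p}$ is finite for some $p>2$, then*
$$
W_2(\hat\xi_n,\tilde\xi_n)\leqslant C\sqrt\kappa\,(\kappa\log n)^{7-14/p}\rho_p\,n^{-1+1/p}.
$$

*Proof.* We may assume that $\sigma>0$. We first rescale Proposition 3.5. Suppose that $c'$ is a random strongly convex function such that $c'(\hat\xi)=0$, $\mathbb Ec'=F$, and $c'-c_{\hat\xi}$ is $\tau$-Lipschitz. Let $B$ be the ball of radius $\tau$ about $\hat\xi$.

Let $\hat x$ minimise the average $F_n'$ of $n$ independent copies of $c'$. By (2.1), $\hat x\in B$. Let $G'$ be the centred Gaussian field with the covariance of $c'$, and let $\tilde x$ minimise $f'=F+G'/\sqrt n$ over $B$.

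The assumptions of Section 3 hold for the metric $nd/\tau$ and the function $c=nc'/\tau^2$, with $g=n^2f'/\tau^2$. Hence, for $D\geqslant C_0\kappa\log n$, there is a coupling with

$$
\mathbb P\big(d(\hat x,\tilde x)>C\tau D^7/n\big)\leqslant e^{-D}. \tag{4.1}
$$

Also, with probability at least $1-e^{-D}$,

$$
d(x,\tilde x)^2\leqslant C_1\{f'(x)-f'(\tilde x)\}+C_1\tau^2D^{12}/n^2\qquad\text{for all }x\in B, \tag{4.2}
$$

where $C_1$ is an absolute constant. Couplings will be combined by the usual gluing lemma.

(a) Take $c'=c_\xi$, $\tau=R$ and $D=C_0t$, so that $\hat x=\hat\xi_n$. Choose $\tilde x=\tilde\xi_n$ whenever $\tilde\xi_n\in B$. In either case

$$d(\tilde x,\tilde\xi_n)\leqslant2d(\tilde\xi_n,\hat\xi)^2/R.$$

By (2.3), this is at most $CRD/n$ with probability at least $1-e^{-D}$. The result follows from (4.1).

(b) Put $\alpha=\alpha_n$, $\tau=\sigma(\alpha)/\sqrt\alpha$ and $D=C_0\kappa\log n$. Note that $\tau\geqslant\sigma$. After enlarging the probability space, we may assume that $d(\xi,\hat\xi)=Q_\mu(U)$ with $U$ uniform on $(0,1)$. Let $\mathcal T=\{U\leqslant\alpha\}$, and define

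$$
c'=c_\xi\ \text{ on }\mathcal T^c,\qquad c'=\mathbb E[c_\xi\mid\mathcal T]\ \text{ on }\mathcal T .
$$

On $\mathcal T^c$ we have $d(\xi,\hat\xi)\leqslant\tau$, and also $\mathbb E[d(\xi,\hat\xi)\mid\mathcal T]\leqslant\tau$. So $c'$ has the properties required above. Construct $c'_l$ from $\xi_l$ in the same way.

We first compare $\hat\xi_n$ with $\hat x$, using the stability argument of [8]. Condition on the indicators of the events $\mathcal T_l$ and on those $\xi_l$ for which $\mathcal T_l$ fails. The $\xi_l$ remain independent, and $F_n$ has conditional expectation $F_n'$.

Let $\xi_l^*$ be a conditionally independent copy of $\xi_l$, and let $\hat\xi_n^{(l)}$ be the sample Fréchet mean with $\xi_l^*$ in place of $\xi_l$. By (2.1), $d(\hat\xi_n,\hat\xi_n^{(l)})\leqslant d(\xi_l,\xi_l^*)/n$. Strong convexity of $F_n'$, the inequality $F_n(\hat\xi_n)\leqslant F_n(\hat x)$, and the exchangeability of $\xi_l$ and $\xi_l^*$ give

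$$
\begin{aligned}
\tfrac12\mathbb E\,d(\hat\xi_n,\hat x)^2&\leqslant\mathbb E\,(F_n'-F_n)(\hat\xi_n)\\
&=\frac1{2n}\sum_{l=1}^n\mathbb E\big[(c_{\xi_l^*}-c_{\xi_l})(\hat\xi_n)-(c_{\xi_l^*}-c_{\xi_l})(\hat\xi_n^{(l)})\big]\\
&\leqslant\frac{\mathbb E\,d(\xi_1,\xi_1^*)^2}{2n}\leqslant\frac{2\sigma(\alpha)^2}{n}.
\end{aligned} \tag{4.3}
$$

If $\alpha=1$, then $\hat x=\hat\xi$, and the bound follows from (4.3) and (2.3). So assume that $\alpha<1$, in which case $\tau^2D^{14}/n^2\leqslant C\sigma(\alpha)^2/n$. As $e^{-D}\leqslant n^{-2}$ and $\hat x,\tilde x\in B$, (4.1) gives

$$W_2(\hat x,\tilde x)^2\leqslant C\sigma(\alpha)^2/n.$$

It remains to compare $\tilde x$ with $\tilde\xi_n$. The functions $c'$ and $c_\xi-c'$ are uncorrelated. We may therefore write $G=G'+G''$, where $G''$ is independent of $(G',\tilde x)$ and its increments have standard deviations at most $\sigma(\alpha)d(x,x')$.

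If $\tilde\xi_n\in B$, then $f'(\tilde\xi_n)-f'(\tilde x)\leqslant\{G''(\tilde x)-G''(\tilde\xi_n)\}/\sqrt n$. If (4.2) also holds, it follows that

$$
\tfrac12d(\tilde\xi_n,\tilde x)^2\leqslant\sup_x\left\{\frac{C_1\{G''(\tilde x)-G''(x)\}}{\sqrt n}-\tfrac12d(x,\tilde x)^2\right\}+\frac{C_1\tau^2D^{12}}{n^2}.
$$

By Lemma 2.1(a), applied conditionally on $\tilde x$, the right hand side has expectation at most $C\kappa\sigma(\alpha)^2/n$.

The event that $\tilde\xi_n\in B$ but (4.2) fails contributes at most $4\tau^2e^{-D}$ to $\mathbb E\,d(\tilde\xi_n,\tilde x)^2$. If $\tilde\xi_n\notin B$, then $d(\tilde\xi_n,\tilde x)^2\leqslant4d(\tilde\xi_n,\hat\xi)^4/\tau^2$, and by (2.3) this contributes at most $C\kappa^2\tau^2/n^2$. Both contributions are at most $C\sigma(\alpha)^2/n$.

The triangle inequality for $W_2$ now gives the first bound. The bound for $p$th moments follows from Hölder's inequality, $\sigma(\alpha)\leqslant\rho_p\alpha^{1/2-1/p}$. □

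Part (b) needs only the finite variance assumed in [3]. It gives $\sqrt n\,W_2\to0$ uniformly over any family of measures on $\boldsymbol T_N$ for which $d(\xi,\hat\xi)^2$ is uniformly integrable, even if their means approach different strata. Part (a) allows the number of leaves to grow. For bounded $R$, its error is $o(n^{-1/2})$ whenever $N\leqslant n^\gamma$ with $\gamma<1/14$.

The powers of $n$ in Theorem 4.1 are optimal, because of the usual lattice obstruction.

**Proposition 4.2.** *Let $n\geqslant2$, let $d(y_0,y_1)=R>0$, and let $\mu=(1-\vartheta)\delta_{y_0}+\vartheta\delta_{y_1}$ with $1/n\leqslant\vartheta\leqslant1/2$. Under every coupling, $d(\hat\xi_n,\tilde\xi_n)\geqslant R/(4n)$ with probability at least an absolute constant $c_0>0$. If $\vartheta=1/n$, then $R/n\geqslant\rho_pn^{-1+1/p}$ for all $p\geqslant2$.*

*Proof.* The sample mean lies on the geodesic from $y_0$ to $y_1$, at a distance from $y_0$ that is a multiple of $R/n$. On the other hand,

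$$F+G/\sqrt n=(1-T)c_{y_0}+Tc_{y_1},\qquad nT\sim N(n\vartheta,n\vartheta(1-\vartheta)).$$

When $T\in[0,1]$, the minimiser is the point of that geodesic at distance $TR$ from $y_0$.

The interval with end points $n\vartheta\pm\sqrt{n\vartheta}$ lies in $[0,n]$ and has length at least 2. On it, the density of $nT$ is at least an absolute multiple of $1/\sqrt{n\vartheta}$. At least a quarter of the interval is at distance $1/4$ or more from the integers, which proves the first assertion. The second follows from $\rho_p^p\leqslant\vartheta R^p$. □

## 5 Rates of convergence to the limiting distribution

In this section $\boldsymbol M=\boldsymbol T_N$, and constants may depend on $\mu$. We assume throughout that

> **(B)** $\mu$ has bounded support, and its restriction to each stratum has a bounded density with respect to Lebesgue measure on that stratum.

An atom at the cone point is allowed.

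Let $E$ be the set of internal edges of $\hat\xi$. The tangent cone at $\hat\xi$ is

$$\mathbb R^E\times\boldsymbol T_{m_1}\times\cdots\times\boldsymbol T_{m_k},$$

with one tree space for each vertex of $\hat\xi$ of degree $m_j+1\geqslant4$. We write its points as $u=(v,w)$, where $v\in\mathbb R^E$ and $w$ has coordinates $w_e$. A small ball about the origin of this cone is isometric with a ball about $\hat\xi$, by a map that we write as $u\mapsto\hat\xi+u$. Its inverse is the log map $\log_{\hat\xi}$.

The first variation formula [9, II.3.6] gives

$$
\dot c_y(u):=\lim_{t\downarrow0}t^{-1}c_y(\hat\xi+tu)=-\langle u,\log_{\hat\xi}y\rangle ,
$$

where $\langle u,u'\rangle=|u||u'|\cos\angle(u,u')$. This function of $u$ is convex, positively homogeneous, and additive over the factors.

Let $F_1=\mathbb E\,\dot c_\xi$, and let $G_1$ be the centred Gaussian field with the covariance of $\dot c_\xi$. We construct $G_1$ jointly with $G$, using the covariance of the pair $(c_\xi,\dot c_\xi)$. Both $F_1$ and $G_1$ are positively homogeneous, additive over the factors, and linear in $v$. Since $\hat\xi$ minimises $F$, we have $F_1\geqslant0$, and so $F_1$ vanishes on $\mathbb R^E$. Put $r_y(u)=c_y(\hat\xi+u)-\dot c_y(u)$.

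**Lemma 5.1.** *Assume* (B). *There is a function $F_2(u)=q(v)+\sum_e\alpha_ew_e^2$, with $q$ a quadratic form and $F_2(u)\geqslant|u|^2/2$, such that the following hold on the ball $|u|\leqslant s$, for all sufficiently small $s$:*

*(a) $r_y$ is $Cs$-Lipschitz for every $y$ in the support of $\mu$;*

*(b) $\mathbb E\,r_\xi-F_2$ is $Cs^2$-Lipschitz.*

*Proof.* Geodesics in the ball are finite unions of segments in closed top-dimensional orthants. So it suffices to bound gradients in the open cone $\mathcal O$ corresponding to one such orthant. There, $c_y$ is continuously differentiable and, by (A.1), it equals at each point a constant plus one of the finitely many expressions

$$
\tfrac12\|x\|^2-\sum_{e\in A_0}x_ey_e+\sum_{i\geqslant1}\|x_{A_i}\|\,\|y_{B_i}\| . \tag{5.1}
$$

Near a point at which none of the quantities (A.2) vanishes, a single expression is valid. Such points are dense. Hence, by continuity, $\nabla c_y$ is at every point the gradient of one of the expressions (5.1).

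Fix $u\in\mathcal O$ with $|u|\leqslant s$, and consider $x=\hat\xi+tu$ for $0<t\leqslant1$. If $A\cap E=\emptyset$, then $x_A/\|x_A\|$ is constant in $t$. Otherwise $\|x_A\|$ is bounded below, and the first two $t$-derivatives of $x_A/\|x_A\|$ are at most $Cs$ and $Cs^2$.

Thus $\gamma_y(t)=\nabla c_y(\hat\xi+tu)$ is a continuous selection from finitely many $Cs$-Lipschitz functions of $t$, and so is itself $Cs$-Lipschitz. In particular, it converges uniformly in $u$ as $t\downarrow0$, and $\gamma_y(0+)=\nabla\dot c_y(u)$. Therefore

$$
\nabla_u\{t^{-2}r_y(tu)\}=t^{-1}\{\gamma_y(t)-\gamma_y(0+)\}. \tag{5.2}
$$

Taking $t=1$ proves (a).

Call $y$ *exceptional* if one of the quantities (A.2) vanishes somewhere on this segment. The angle $\arctan(\|x_A\|/\|x_{A'}\|)$ is constant along the segment if $A\cup A'$ misses $E$, and varies by at most $Cs$ otherwise. So an exceptional $y$ has one of finitely many angles $\arctan(\|y_B\|/\|y_{B'}\|)$ in a specified interval of length $Cs$. By (B), $\xi$ is exceptional with probability at most $Cs$.

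If $y$ is not exceptional, one expression (5.1) is valid along the whole segment. Then the values of (5.2) at $t$ and at 1 differ by at most $Cs^2$. If $y$ is exceptional, they differ by at most $Cs$.

Writing $\bar r=\mathbb E\,r_\xi$, we conclude that $\bar r(u)-t^{-2}\bar r(tu)$ is $Cs^2$-Lipschitz on the ball, uniformly in $t\in(0,1]$. Applying this on smaller balls shows that $t^{-2}\bar r(tu)$ is Cauchy as $t\downarrow0$. Its limit $F_2$ satisfies (b), and strong convexity gives $F_2(u)\geqslant|u|^2/2$.

It remains to find the form of $F_2$. By (B), for $\mu$-almost every $y$, none of the quantities (A.2) for which $A\cup A'$ meets $E$ vanishes at $\hat\xi$. Fix such a $y$. The signs of the remaining quantities depend only on the direction of $w$. So, for $w$ in a dense open cone, a single expression (5.1) is valid at $\hat\xi+tu$ for all small $t$, uniformly for bounded $u$. This expression can be chosen to depend only on $w$.

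The terms with $A_i\cap E=\emptyset$ are homogeneous in $u$ and do not contribute to $r_y$. The other terms are smooth, and their second order parts are quadratic forms in $v$ plus linear combinations of the $w_e^2$. Hence $t^{-2}r_y(tu)$ and its gradient converge uniformly on bounded subsets of a dense set, and so on bounded subsets of $\mathcal O$. The limit $q_y$ is continuously differentiable.

The continuous function $w_e^{-1}\partial q_y/\partial w_e$ takes only finitely many values on a dense subset of the connected set $\mathcal O$, so it is constant. It follows that $q_y$ has the stated form on $\mathcal O$. By (a) and dominated convergence, so does $F_2$. The coefficients are determined by the restrictions of $F_2$ to $\mathbb R^E$ and to the axes, and so do not depend on $\mathcal O$. □

When $\hat\xi$ has a vertex of degree five or more, we also need to know how fast $F_1$ grows away from its zeros. This is governed by the mass of what are called umbral sets in [3].

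**Lemma 5.2.** *Suppose that the support of $\mu$ contains a neighbourhood of $\hat\xi$. Let $\theta$ be a unit vector with $F_1(\theta)=0$ in a factor $\boldsymbol T_m$ of the tangent cone, where $m\geqslant4$. Then there is $c_0>0$ such that $F_1(\phi)\geqslant c_0\,d(\phi,\theta)^2$ for every unit vector $\phi$ in that factor.*

*Proof.* We first find a non-empty open cone $O\subset\boldsymbol T_m$ whose points all make angle $\pi$ with every point near $\theta$.

Regard $\theta$ as a tree with edge set $S$, and refine it to a binary tree. Call two labels a *cherry* if they are attached to the same vertex of the refinement. Colour the $m+1$ labels, including the root, with two colours so that the two labels of each cherry differ. Both sides of any internal edge contain a cherry. So the colour classes form a split $e'$ that is incompatible with every edge in $S$.

Fix $e\in S$. List the labels one colour after the other, in such a way that $e$ separates the first two labels and also the last two. The initial segments of this list define a binary tree that contains $e'$ and all of whose edges are incompatible with $e$. Let $y$ have this topology, with $y_{e'}=1$ and with its other edges of a small positive length.

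We check the condition (P3) of the Appendix for the single pair consisting of all the edges of $w$ and all the edges of $y$, where $w$ is near $\theta$. No edge of either tree is compatible with all the edges of the other. So we may assume that $C_2$ and $D_1$ are non-empty, in which case $e\in C_1$ and $D_2\ne\emptyset$.

- If $e'\in D_2$, then (P3) holds because $\|y_{D_1}\|$ is small.
- If $e'\in D_1$, then $C_2\cap S=\emptyset$. So $\|w_{C_2}\|\to0$ as $w\to\theta$, and (P3) again holds.

These inequalities persist when $y$ is perturbed. By (A.1), the corresponding geodesics pass through the cone point. We take $O$ to be the cone over a small neighbourhood of $y$.

Let $\eta$ be the component of $\log_{\hat\xi}\xi$ in our factor. The hypothesis on the support gives $\lambda=\mathbb E[|\eta|1_{\{\eta\in O\}}]>0$. The function $w\mapsto-\langle w,\eta\rangle$ is convex and, when $\eta\in O$, it equals $|w||\eta|$ near $\theta$. The midpoint $z$ of $\theta$ and $\phi$ has norm at most $1-d(\phi,\theta)^2/8$. Hence, for $\phi$ near $\theta$,

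$$
\tfrac12F_1(\phi)\geqslant F_1(z)+\lambda\,d(\phi,\theta)^2/8\geqslant\lambda\,d(\phi,\theta)^2/8 .
$$

By compactness, it remains to show that $F_1$ vanishes at no unit vector $\phi\neq\theta$. If $\angle(\phi,\theta)<\pi$, convexity would produce zeros in directions arbitrarily close to $\theta$, which we have just excluded. If $\angle(\phi,\theta)=\pi$, then $-\langle\phi,\eta\rangle-\langle\theta,\eta\rangle$ is non-negative by convexity. It is positive when $\eta$ lies in $O$ but not on the ray through $\phi$, an event of positive probability. Thus $F_1(\phi)>0$. □

Let $Z$ be a measurable minimiser of $F_2+G_1$ on the cone $\{F_1=0\}$. It exists by Lemma 2.1(a), and it can be found factor by factor. Its component in $\mathbb R^E$ is Gaussian. Under the hypothesis of Lemma 5.2, its component in a factor $\boldsymbol T_m$ with $m\geqslant4$ is zero if $F_1$ has no unit zero there. Otherwise it is

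$$\max\{0,-G_1(\theta)\}\,\theta/\{2F_2(\theta)\},$$

a truncated Gaussian like that in [3, Theorem 4.4(b)].

Recall that the Prokhorov distance $d_P(X,X')$ between the laws of $X$ and $X'$ is the infimum of those $\varepsilon$ for which some coupling has $\mathbb P(d(X,X')>\varepsilon)\leqslant\varepsilon$.

**Theorem 5.3.** *Let $\mu$ be a probability measure on $\boldsymbol T_N$ satisfying* (B). *Suppose either that $\hat\xi$ lies in a stratum of co-dimension at most one, or that the support of $\mu$ contains a neighbourhood of $\hat\xi$. Then there is a constant $C_\mu$ such that, for all $n\geqslant2$,*

$$
d_P\big(\sqrt n\log_{\hat\xi}\hat\xi_n,\ Z\big)\leqslant C_\mu\frac{(\log n)^7}{\sqrt n}.
$$

*Proof.* Put $L=\log n$. We may assume that $n$ is large. Every estimate below holds outside an event of probability at most $C/n$. By Theorem 4.1(a), we may replace $\sqrt n\log_{\hat\xi}\hat\xi_n$ by $X=\sqrt n\log_{\hat\xi}\tilde\xi_n$. Define

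$$
\Psi_n(u)=nF(\hat\xi+u/\sqrt n)+\sqrt n\,G(\hat\xi+u/\sqrt n),\qquad\Psi_n^*(u)=\sqrt n\,F_1(u)+F_2(u)+G_1(u),
$$

and let $Z^*$ minimise $\Psi_n^*$. By (2.3) and Lemma 2.1(a), both $X$ and $Z^*$ lie in the ball $|u|\leqslant L$.

On that ball, Lemma 5.1 shows that the deterministic part of $\Psi_n-\Psi_n^*$ is $CL^2/\sqrt n$-Lipschitz. It also shows that the increments of the Gaussian part have standard deviations at most $CL\,d(u,u')/\sqrt n$. Lemma 2.1(b) and the inequality $\Psi_n^*(Z^*)\leqslant\Psi_n^*(X)$ therefore give

$$
\Psi_n(Z^*)-\Psi_n(X)\leqslant CL^2n^{-1/2}\{d(X,Z^*)+1/n\}.
$$

By (4.2) with $c'=c_\xi$,

$$d(X,Z^*)^2\leqslant C\{\Psi_n(Z^*)-\Psi_n(X)\}+CL^{12}/n.$$

Hence $d(X,Z^*)\leqslant CL^6/\sqrt n$.

By Lemma 5.1, $\Psi_n^*$ is additive over the factors. We may therefore choose $Z^*$, and compare it with $Z$, one factor at a time. The components in $\mathbb R^E$ agree. By Lemma 2.1(b), for unit vectors $\phi,\phi'$ we have

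$$|G_1(\phi)|\leqslant L,\qquad|G_1(\phi)-G_1(\phi')|\leqslant L\{d(\phi,\phi')+1/n\}.$$

Suppose first that the factor is $\boldsymbol T_3$, or that $F_1$ has no unit zero in it. Then the positive values of $F_1$ on its unit vectors are bounded below. So $\sqrt n\,F_1+G_1>0$ at all those vectors, and we may take the components of $Z^*$ and $Z$ to be equal. This completes the proof in co-dimension at most one.

In any other factor, Lemma 5.2 applies, with a unit zero $\theta$. For unit vectors $\phi$, put

$$
\chi(\phi)=-\frac{\sqrt n\,F_1(\phi)+G_1(\phi)}{\sqrt{F_2(\phi)}} .
$$

Minimising along each ray shows that the component of $Z^*$ is $\max\{0,\chi(\phi^*)\}\,\phi^*/(2\sqrt{F_2(\phi^*)})$, where $\phi^*$ maximises $\chi$. The component of $Z$ is the same expression with $\theta$ in place of $\phi^*$.

On unit vectors, $F_2$ is Lipschitz and at least $1/2$. So Lemma 5.2 gives, for some $c_1>0$,

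$$
0\leqslant\chi(\phi^*)-\chi(\theta)\leqslant-c_1\sqrt n\,d(\phi^*,\theta)^2+CL\{d(\phi^*,\theta)+1/n\}.
$$

It follows that $d(\phi^*,\theta)\leqslant CL/\sqrt n$ and that $\chi(\phi^*)-\chi(\theta)\leqslant CL^2/\sqrt n$. The two components are therefore within $CL^2/\sqrt n$ of each other, and the result follows. □

Whenever one of the limit theorems of [2], [3], [4] or [18] also applies, the law of $Z$ is necessarily its limit, and Theorem 5.3 supplies a rate for it. We note finally that the hypothesis on the support cannot be omitted.

**Proposition 5.4.** *Let $\varepsilon_n$ be any positive sequence decreasing to zero. There is a measure $\mu$ on $\boldsymbol T_4$ satisfying* (B), *with Fréchet mean at the cone point, such that for every random point $Z$ of $\boldsymbol T_4$ we have $d_P(\sqrt n\,\hat\xi_n,Z)\geqslant\varepsilon_n/2$ for all sufficiently large $n$.*

*Proof.* A cycle of five quadrants is a convex subset $\boldsymbol Q_5$ of $\boldsymbol T_4$, isometric with the cone over a circle of length $5\pi/2$. Use polar coordinates on it, with angle $\phi\in(-5\pi/4,5\pi/4]$.

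Let $\xi\in\boldsymbol Q_5$ have radius uniform on $[1,2]$ and an independent angle $\Theta$. Give $\Theta$ a bounded symmetric density that is positive exactly on $(-\pi,\pi)$ and satisfies $\mathbb E\cos\Theta=0$. Make the density so small near $\pm\pi$ that

$$\mathbb P(|\Theta|>\pi-\varepsilon_n)\leqslant n^{-2}\quad\text{for all large }n.$$

All Fréchet means lie in $\boldsymbol Q_5$, by convexity. Let $\lambda(\phi)$ be the expected inner product of $\xi$ with the unit vector of angle $\phi$, and let $\lambda_n$ be its empirical version. The sample mean has radius $\max\{0,\max\lambda_n\}$ and, when this is positive, its angle maximises $\lambda_n$. The population mean is described in the same way by $\lambda$.

Collapsing the arc $|\phi|\geqslant\pi$ to a point maps our circle onto a circle of length $2\pi$ without increasing distances. As $\mathbb E\cos\Theta=\mathbb E\sin\Theta=0$, it follows that $\lambda\leqslant0=\lambda(0)$. For $\phi>0$ and $\Theta$ near $-\pi$, the collapse strictly decreases the angle between the two directions, and similarly for $\phi<0$ and $\Theta$ near $\pi$. Hence $\lambda(\phi)<0$ for $\phi\ne0$, and $\hat\xi$ is the cone point.

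Now $\lambda_n\to\lambda$ uniformly a.s., and $\sqrt n\,\hat\xi_n$ is tight by (4.3) with $\alpha=1$. So the distance from $\sqrt n\,\hat\xi_n$ to the ray $\phi=0$ tends to zero in probability. If $Z$ is not a.s. on that ray, then $d_P(\sqrt n\,\hat\xi_n,Z)$ is bounded below for large $n$. We may therefore assume that it is.

Let $(\bar Y_1,\bar Y_2)$ be the sample average of the vectors $|\xi_l|(\cos\Theta_l,\sin\Theta_l)$. With probability at least $1-1/n$, every $|\Theta_l|$ is at most $\pi-\varepsilon_n$, and then

$$\lambda_n(\phi)=\bar Y_1\cos\phi+\bar Y_2\sin\phi\qquad\text{for }|\phi|\leqslant\varepsilon_n.$$

By the classical central limit theorem, the event $\bar Y_2\geqslant\bar Y_1\geqslant n^{-1/2}$ has probability tending to a positive limit. When both events occur and $n$ is large, $\lambda_n$ is strictly increasing on $[-\varepsilon_n,\varepsilon_n]$. So $\sqrt n\,\hat\xi_n$ has radius at least 1 and angle at least $\varepsilon_n$ in absolute value. Its distance from the ray is then at least $\sin\varepsilon_n>\varepsilon_n/2$, which proves the result. □

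For these measures, Theorem 4.1 still approximates the law of $\sqrt n\,\hat\xi_n$ to within $C(\log n)^7/\sqrt n$.

## Appendix: Geodesics in tree space

An internal edge of a tree with $N\geqslant3$ leaves splits the $N+1$ labels, including the root, into two sets of size at least two. Two splits are *compatible* if a side of one is disjoint from a side of the other. A point $x\in\boldsymbol T_N$ assigns positive lengths $x_e$ to a set of pairwise compatible splits, and zero to all others. The points with a given edge set form a stratum. We write $\|x_A\|^2=\sum_{e\in A}x_e^2$.

With its intrinsic metric, $\boldsymbol T_N$ is a complete $CAT(0)$ space [5]. It is the union of $(2N-3)!!$ isometrically embedded closed orthants of dimension $N-2$. A ball of radius $\rho$ meets each of these in a Euclidean set of diameter at most $2\rho$. By comparing volumes, that set is covered by at most $9^{N-2}$ balls of radius $\rho/2$. This justifies the value $\kappa=N\log(18N)$.

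We use the description of geodesics due to Owen and Provan [20] (cf. also [19]). Let $x$ and $y$ have edge sets $\mathcal A$ and $\mathcal B$. Let $A_0$ consist of the edges in $\mathcal A\cup\mathcal B$ that are compatible with all of $\mathcal A\cup\mathcal B$. Ordered partitions $(A_1,\dots,A_k)$ of $\mathcal A\setminus A_0$ and $(B_1,\dots,B_k)$ of $\mathcal B\setminus A_0$ into non-empty sets form a *support* if the following hold.

- **(P1)** $A_i$ is compatible with $B_j$ whenever $i>j$.
- **(P2)** The ratios $\|x_{A_i}\|/\|y_{B_i}\|$ are non-decreasing in $i$.
- **(P3)** Whenever $A_i=C_1\sqcup C_2$ and $B_i=D_1\sqcup D_2$, with $C_2$ compatible with $D_1$ and with empty parts allowed, we have $\|x_{C_1}\|\|y_{D_2}\|\geqslant\|x_{C_2}\|\|y_{D_1}\|$.

A support always exists and, for any support,

$$
d(x,y)^2=\sum_{e\in A_0}(x_e-y_e)^2+\sum_{i=1}^k\big(\|x_{A_i}\|+\|y_{B_i}\|\big)^2. \tag{A.1}
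$$

For given $\mathcal A$ and $\mathcal B$, the supports are determined by the signs of the quantities

$$
\|x_A\|\,\|y_{B'}\|-\|x_{A'}\|\,\|y_B\|, \tag{A.2}
$$

where $A,A'$ are disjoint non-empty subsets of $\mathcal A$, and $B,B'$ are disjoint non-empty subsets of $\mathcal B$.

Finally, $d(\cdot,y)^2$ is continuously differentiable on each top-dimensional stratum (cf. [19]). Indeed, it is convex there, and its directional derivatives are linear in the direction, by the first variation formula.

## References

[1] Bachoc, F. and Fathi, M.: Bounds in $L^1$ Wasserstein distance on the normal approximation of general M-estimators. arXiv:2111.09721.

[2] Barden, D. and Le, H.: The logarithm map, its limits and Fréchet means in orthant spaces. *Proc. London Math. Soc.* **117** (2018), 751–789.

[3] Barden, D., Le, H. and Owen, M.: Central limit theorems for Fréchet means in the space of phylogenetic trees. *Electron. J. Probab.* **18** (2013), no. 25, 1–25.

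[4] Barden, D., Le, H. and Owen, M.: Limiting behaviour of Fréchet means in the space of phylogenetic trees. *Ann. Inst. Statist. Math.* **70** (2018), 99–129.

[5] Billera, L. J., Holmes, S. P. and Vogtmann, K.: Geometry of the space of phylogenetic trees. *Adv. in Appl. Math.* **27** (2001), 733–767.

[6] Bolthausen, E.: Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** (1982), 672–688.

[7] Boukhateb, Y., Brunel, V.-E. and Stromme, A. J.: Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

[8] Bousquet, O. and Elisseeff, A.: Stability and generalization. *J. Mach. Learn. Res.* **2** (2002), 499–526.

[9] Bridson, M. and Haefliger, A.: Metric spaces of non-positive curvature. *Springer-Verlag, Berlin*, 1999.

[10] Chatterjee, S.: A generalization of the Lindeberg principle. *Ann. Probab.* **34** (2006), 2061–2076.

[11] Chernozhukov, V., Chetverikov, D. and Kato, K.: Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** (2014), 1564–1597.

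[12] Dudley, R. M.: Real analysis and probability. *Cambridge University Press*, 2002.

[13] Hotz, T., Huckemann, S., Le, H., Marron, J. S., Mattingly, J. C., Miller, E., Nolen, J., Owen, M., Patrangenaru, V. and Skwerer, S.: Sticky central limit theorems on open books. *Ann. Appl. Probab.* **23** (2013), 2238–2258.

[14] Huckemann, S., Mattingly, J. C., Miller, E. and Nolen, J.: Sticky central limit theorems at isolated hyperbolic planar singularities. *Electron. J. Probab.* **20** (2015), no. 78.

[15] Imaizumi, M. and Otsu, T.: Distributional approximation of M-estimators via Gaussian process maximizers (earlier title: On Gaussian approximation for M-estimator). arXiv:2012.15678.

[16] Jaffe, A. Q.: Phylogenetic inference and the stickiness of Fréchet means, via precise asymptotics of an embedded random walk. arXiv:2609.24816.

[17] Ledoux, M. and Talagrand, M.: Probability in Banach spaces. *Springer-Verlag, Berlin*, 1991.

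[18] Mattingly, J. C., Miller, E. and Tran, D.: Central limit theorems for Fréchet means on stratified spaces. arXiv:2311.09455.

[19] Miller, E., Owen, M. and Provan, J. S.: Polyhedral computational geometry for averaging metric phylogenetic trees. *Adv. in Appl. Math.* **68** (2015), 51–91.

[20] Owen, M. and Provan, J. S.: A fast algorithm for computing geodesic distances in tree space. *IEEE/ACM Trans. Computational Biology and Bioinformatics* **8** (2011), 2–13.

[21] Shao, Q.-M. and Zhang, Z.-S.: Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. arXiv:2102.04923.

[22] Sturm, K. T.: Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* **338** (2003), 357–390.

[23] Ulmer, S., Tran Van, D. and Huckemann, S. F.: Exploring uniform finite sample stickiness. arXiv:2305.10324.

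[24] Zaitsev, A. Yu.: Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random vectors with finite exponential moments. *Theory Probab. Appl.* **31** (1986), 203–220.
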